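# Learning to Crawl a Correlated Web

Claude

*Autonomous unpublished manuscript*

## Abstract

Webpages that share a template, a feed or a database change together. A crawler that knows this can use one page to decide whether to refresh another. Its optimal policy then solves a partially observed control problem with $2^m$ states, where $m$ is the number of pages. Existing regret bounds for crawling compare only with schedules that ignore such information. We study the problem when changes come from unknown Poisson sources, each affecting an arbitrary unknown set of pages, and a refresh returns one bit. We assume only a lower bound on the rate of a source and an upper bound on the rate of a page. We give a learner whose regret per page against the best fully adaptive policy is $O(T^{2/3}\log^{1/3}(mT))$, where $T$ is the number of refreshes per page. Thus $O(\log m)$ refreshes per page suffice to reach any fixed fraction of the optimum below one. With $o(\log m)$ refreshes per page, no learner can guarantee more than $1-1/e$, the fraction obtained by ignoring correlations. The exponent $2/3$ is also optimal. The learner overestimates every rate, calls a planner once, and adds fictitious changes that make the real web look like the estimated one.

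## 1 Introduction

A search engine must decide how to spend limited bandwidth on keeping its copies of webpages current. Cho and Garcia-Molina (2003) and Azar et al. (2018) solved this problem for Poisson changes with known rates. Upadhyay et al. (2020) asked what happens when the rates must be learned from one bit per refresh, and proved $O(\sqrt T)$ regret against the best Poisson refresh schedule. Kolobov, Bubeck and Zimmert (2020) obtained $\widetilde O(T^{2/3})$ regret against periodic schedules for general staleness costs. Other work treats rate estimation (Avrachenkov, Patil and Thoppe 2020) and external change signals (Kolobov et al. 2019; Busa-Fekete et al. 2025). In none of these does the benchmark use the bit returned by one page to infer the state of another.

Such inference has long been used empirically (Cho and Ntoulas 2002; Radinsky and Bennett 2013). We study it in the common-shock model of Marshall and Olkin (1967). Hidden sources fire at Poisson times, and a firing changes every page that depends on the source. Each page still changes as a Poisson process. The sources may have any size and overlap in any pattern, and the learner knows neither the pattern nor the rates.

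The difficulty is that the optimal policy has no known structure. Each decision may depend on all earlier bits, and we have no reason to expect a policy computed for an estimated web to tolerate small errors. The usual remedy is to estimate until the two laws are close in total variation, as is done for factored and partially observed decision processes (Kearns and Koller 1999; Liu et al. 2023). Errors then accumulate over the pages, and every page must be refreshed on the order of $m$ times. No crawler can afford this.

We show that the right order is $\log m$. Our learner competes with every adaptive policy that knows the web, at a regret that depends on $m$ only through a logarithm (Theorem 2). Before time of order $\log m$, correlations give no advantage in the worst case (Theorem 1). Apart from one call to a planner for a *known* web, the learner runs in polynomial time. We make no claim that planning itself is tractable.

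The idea is to change what the policy sees. A crawler can always pretend that a page has changed. Suppose the estimated rates $\hat\nu$ exceed the true rates $\nu$, and we add fictitious firings at rates $\hat\nu-\nu$. The policy then faces exactly the web it was designed for. We do not know $\hat\nu-\nu$, but we show how to *sample* firings at these rates, jointly for all sources and with polynomially small error, from logarithmically many observations.

Two earlier ideas are close to ours. Guo, Huang and Zhang (2019) use pessimistic estimates to learn auctions. Their analysis needs the solution optimized for the pessimistic model to remain good in the true one, a property called strong monotonicity (see Guo et al. 2021). We do not need this property. Exact sampling with an unknown parameter is the subject of Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005), which Dughmi et al. (2017) used to remove estimation error from mechanisms.

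Section 2 sets up the problem. Section 3 reduces it to short phases and gives the lower bounds. Section 4 constructs the estimates and the fictitious firings, and Section 5 proves the regret bound. Section 6 lists open questions. Proofs not given in the main text are in the appendices.

## 2 Problem Formulation

There are $m$ pages. We choose the unit of time so that the bandwidth is $m$ refreshes per unit. The horizon $T$ is then the average number of refreshes available per page.

A *web* is a vector $\nu=(\nu_S)$ of nonnegative rates indexed by the nonempty sets $S\subseteq[m]$. Its *sources* are the sets in $\mathcal S=\{S:\nu_S>0\}$. Sources fire according to independent Poisson processes with rates $\nu_S$, and a firing of $S$ changes all pages in $S$. Page $i$ therefore changes at rate $\xi_i=\sum_{S\ni i}\nu_S$.

For an integer $K\ge2$, let $\mathcal W_K$ be the class of webs with
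$$\nu_S\ge 1/K\quad(S\in\mathcal S),\qquad 0<\xi_i\le K\quad(i\in[m]).$$
When all sources are singletons, this is the assumption of known bounds $\xi_{\min},\xi_{\max}$ made by Upadhyay et al. Every page belongs to at most $d=K^2$ sources, so $|\mathcal S|\le dm$.

The cache starts empty. A refresh makes the copy of a page fresh and returns one bit, equal to 1 if the copy was stale or absent. A *policy* chooses its refreshes one after another, measurably, from a random seed and the bits received so far. Several refreshes may occur at the same instant, each depending on the previous ones.

Requests arrive as Poisson processes with known rates $\zeta_i$, independently of the changes. Write $\bar\zeta=\frac1m\sum_i\zeta_i$. The expected number of requests served fresh, per page, is
$$U(\pi;\nu)=\frac1m\sum_{i=1}^m\zeta_i\,\mathbb E\int_0^T\mathrm{Fresh}(i,t)\,dt .$$

We use two bandwidth constraints. A policy is *within budget* on $\nu$ if its expected number of refreshes is at most $mT$. It is *steady* on $\nu$ if its expected number of refreshes in every interval of width $w$ is at most $mw$. Let $\mathrm{OPT}(\nu)$ be the supremum of $U(\pi;\nu)$ over all policies within budget on $\nu$, and define
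$$\mathrm{Reg}(\pi;\nu)=\mathrm{OPT}(\nu)-U(\pi;\nu).$$

A *learner* is a single policy, depending on $m,K,T$ and $\zeta$, that is within budget on all of $\mathcal W_K$. Our lower bounds hold for all learners, and the learner we construct is steady. Constants in $O(\cdot)$ are absolute from here on.

## 3 Learning with Shared Sources and Partial Observability

### 3.1 Utility and the Optimal Policy

Fix an integer $L\ge2$. A *plan* is a policy for the interval $[0,L]$ that starts with all pages fresh and never makes more than $mL^2$ refreshes. Let $u(P;\nu)$ be its utility on this interval and $c(P;\nu)$ its expected number of refreshes. Put
$$V(\nu)=\sup\{u(P;\nu):c(P;\nu)\le mL\},$$
so that $V(\nu)\le\bar\zeta L$.

Let $F$ be a list of fictitious firings, that is, pairs of a time and a set of pages. To run a plan *padded with $F$*, we hand it the bit 1 whenever the refreshed page has had a real or a fictitious change since its previous refresh. We call $F$ *Poisson with rates $\mu$* if it is distributed as the firings of the web $\mu$ on $[0,L]$.

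**Lemma 1.** *A padded plan makes the same refreshes as it would if the firings in $F$ were real, and every page that would then be fresh is fresh. In particular, if $F$ is an independent Poisson list with rates $\mu$, then on the web $\nu$ the padded plan has cost $c(P;\nu+\mu)$ and utility at least $u(P;\nu+\mu)$.*

Plans capture the value of arbitrary policies.

**Lemma 2.** $\mathrm{OPT}(\nu)\le\lceil T/L\rceil\,(V(\nu)+\bar\zeta)$.

### 3.2 Learnability with Shared Sources

We first record what can be achieved without using correlations.

**Lemma 3.** *For $\nu\in\mathcal W_K$, there is a steady periodic policy, depending only on $T$, $\zeta$ and the page rates $\xi_i$, with utility at least $(1-1/e)(1-K/T)\,\mathrm{OPT}(\nu)$.*

Nothing better can be guaranteed before time of order $K\log m$.

**Theorem 1.** *Let all $\zeta_i=1$, $T\ge1$ and $2\le K\le g=\lfloor m^{1/4}\rfloor$. For every learner, even one that is told the page rates, there is a web $\nu\in\mathcal W_K$ with $\mathrm{OPT}(\nu)\ge(T-1)(1-2/g)$ and*
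$$\frac{U(\pi;\nu)}{T}\le 1-\frac1e+3\Big(\frac{T}{K\log_2g}\Big)^{1/3}+\frac{3}{\sqrt{\log_2 g}} .$$

The webs in this theorem have page rates at most 1. Taking $K=g$ shows that without a restriction on the sources, the learning time can be polynomial in $m$.

The dependence on $T$ is already limited by two independent pages.

**Lemma 4.** *Let $m=2$, $\zeta_1=\zeta_2=1$ and $K=\lceil4\log T\rceil$, where $T$ is a sufficiently large integer. Every learner has regret $\Omega(T^{2/3}/\log^3T)$ on some web in $\mathcal W_K$.*

Hence no regret bound polynomial in $K$ can have an exponent of $T$ below $2/3$. This is consistent with the $O(\sqrt T)$ bound of Upadhyay et al., whose benchmark is restricted to Poisson schedules.

## 4 Parameter Estimation and Sensitivity Analysis with Shared Sources

Put $h=1/(32K^7)$. To take a *snapshot*, we refresh all pages twice, $h$ time units apart, and record the set $X$ of pages that changed in between. Thus $X$ is the union of the sources that fired. Snapshots in disjoint intervals are i.i.d.

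Throughout this section $\nu\in\mathcal W_K$. Every procedure uses a number of arithmetic operations and random draws polynomial in $m$, $K$ and the size of its input.

The first step finds the sources.

**Lemma 5.** *For every $J\ge1$, the family $\mathcal S$ can be recovered from $O(K^8J)$ snapshots with failure probability at most $2dm^2e^{-J}$.*

The second step estimates their rates. Ordinary accuracy is not enough here, because small biases and dependencies would add up over the sources. We need bounded estimators that are exactly unbiased and mutually independent, even though one source may touch every page.

**Lemma 6.** *Suppose $\mathcal S$ is known. For every $n\ge1$, one can compute numbers $W_{S,l}$, for $S\in\mathcal S$ and $l\le n$, from $O(K^{16}n)$ snapshots. Except with probability $2dme^{-n}$, they coincide with an array of mutually independent variables, identically distributed for each $S$, that satisfy*
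$$|W_{S,l}|\le1/h,\qquad \mathbb EW_{S,l}=\nu_S .$$

The third step turns unbiased estimates of a mean into a Poisson variable with that mean. The estimates may be negative and much larger in magnitude than the mean. The error nevertheless decays exponentially in the number of samples.

**Lemma 7.** *Let $0<\theta_0\le1\le B$ be known, and let $J\ge1$ be an integer. Let $Z_1,Z_2,\dots$ be i.i.d. with $|Z_l|\le B$ and unknown mean $\theta\in[\theta_0,1]$. From $O(JB^2/\theta_0^2)$ of these variables one can generate an integer whose law is within total variation distance $6\cdot2^{-J}$ of $\mathrm{Poisson}(\theta)$.*

Together these steps produce an estimate of the web and a sample of the firings by which it exceeds the truth.

**Lemma 8.** *From $N=O(K^{32}L^2\log(KmL))$ snapshots one can compute rates $\hat\nu$ and a list $F$ with the following property. With probability at least $1-L^{-2}$, the pair $(\hat\nu,F)$ coincides with a random pair $(\nu^\circ,F^\circ)$ such that*

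1. *$\nu\le\nu^\circ\le(1+1/L)\nu$ always;*
2. *given $\nu^\circ$, the list $F^\circ$ is Poisson with rates $\nu^\circ-\nu$.*

It remains to bound the cost of overestimating the rates. The bound does not depend on $m$.

**Lemma 9.** *If $\beta\ge1$ and $\nu'\le\beta\nu$, then $V(\nu')\ge V(\nu)/\beta$.*

*Proof.* Take a plan $P$ with $c(P;\nu)\le mL$. Run it $\beta$ times faster and stay idle after time $L/\beta$. On the web $\beta\nu$, its bits have the same law as those of $P$ on $\nu$. Its cost is therefore $c(P;\nu)$, and its utility is at least $u(P;\nu)/\beta$. Now pad it with a Poisson list with rates $\beta\nu-\nu'$. By Lemma 1, the resulting plan has the same cost on $\nu'$ and at least the same utility. ∎

## 5 Explore-Pad-Commit Algorithm

A *planner* takes a known web $\nu'$ and returns a plan $P_{\nu'}$ with
$$c(P_{\nu'};\nu')\le mL,\qquad u(P_{\nu'};\nu')\ge V(\nu')-\bar\zeta .$$
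Such a plan exists by the definition of $V$. Our estimates take countably many values, so choosing one plan for each raises no measurability issue. We assume nothing about how the plan performs on other webs.

The algorithm has three steps.

1. **Explore.** Starting at a uniform time in $[0,2]$, take the $N$ snapshots of Lemma 8, one every two time units. This ends by time $\tau=2N+1$.
2. **Plan.** Compute $(\hat\nu,F)$ and obtain $P_{\hat\nu}$ from the planner.
3. **Commit.** Starting at an independent uniform time in $[\tau,\tau+L+2]$, repeat phases of length $L+2$. In each phase, refresh all pages, run $P_{\hat\nu}$ padded with $F$ for time $L$, and then stay idle.

The same list $F$ is used in every phase. Expected utility and expected cost add over phases, so only the law of each individual phase matters.

**Theorem 2.** *For all $m$, $K$, $\zeta$ and $T\ge2$, there is a learner $\pi$ that is steady on every $\nu\in\mathcal W_K$ and satisfies*
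$$\mathrm{Reg}(\pi;\nu)=O\big(\bar\zeta\,K^{11}\,T^{2/3}\log^{1/3}(mT)\big).$$
*Apart from one call to a planner and the execution of the returned plan, it uses a number of operations polynomial in $m$, $K$ and $T$.*

*Proof.* Let $x=\big(T/(K^{32}\log(mT))\big)^{1/3}$. It suffices to prove regret $O(\bar\zeta T/x)$. If $x\le2$, the idle policy achieves this. Otherwise run the algorithm with $L=\lceil x\rceil$. Then $K,L\le T$, and each of $\tau$, $L$ and $T/L$ is $O(T/x)$.

Write $V=V(\nu)$ and consider one phase. Its real firings are independent of the exploration, and we may take them to be independent of $(\nu^\circ,F^\circ)$.

Suppose first that the phase uses $(\nu^\circ,F^\circ)$. Condition on $\nu^\circ$. By Lemmas 1 and 9, the padded plan has cost at most $mL$ and utility at least
$$V(\nu^\circ)-\bar\zeta\ \ge\ \frac{V}{1+1/L}-\bar\zeta\ \ge\ V-2\bar\zeta .$$

The actual pair differs from this one with probability at most $L^{-2}$. A plan makes at most $mL^2$ refreshes and earns at most $\bar\zeta L$. Hence an actual phase has expected utility at least $V-3\bar\zeta$, and its expected number of refreshes is at most
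$$m+mL+L^{-2}\cdot mL^2=m(L+2).$$

The starting times of the phases have intensity at most $1/(L+2)$. The law of the refreshes within a phase does not depend on its starting time. So the refresh intensity after $\tau$ is at most $m$. Before $\tau$, snapshots start with intensity at most $1/2$ and use $2m$ refreshes each. The learner is therefore steady.

The number of phases completed by time $T$ is at most $T/L$ and at least
$$\frac{T-\tau}{L+2}-2\ \ge\ \frac TL-\frac{2T}{L^2}-\frac\tau L-2 .$$
Lemma 2 and $V\le\bar\zeta L$ now give
$$\begin{aligned}
\mathrm{Reg}(\pi;\nu)&\le\Big(\frac TL+1\Big)(V+\bar\zeta)-\Big(\frac TL-\frac{2T}{L^2}-\frac\tau L-2\Big)V+\frac{3\bar\zeta T}{L}\\
&\le\bar\zeta\Big(\tau+\frac{6T}{L}+3L+1\Big)=O(\bar\zeta T/x).\qquad\blacksquare
\end{aligned}$$

Refreshing every page once per unit of time shows that
$$\mathrm{OPT}(\nu)\ge\bar\zeta\lfloor T\rfloor(1-e^{-K})/K\ge\bar\zeta T/(2K).$$
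So Theorem 2 is also a multiplicative guarantee, for arbitrary request rates. Together with Theorem 1 and Lemma 3, it locates the learning time.

**Corollary 1.** *Fix $K$ and let $m,T\to\infty$. Consider the largest fraction of $\mathrm{OPT}$ that can be guaranteed over all request rates and all webs in $\mathcal W_K$.*

1. *If $T/\log m\to\infty$, it tends to 1.*
2. *If $T/\log m\to0$, it is at most $1-1/e+o(1)$. It tends to exactly $1-1/e$ when the page rates are disclosed.*

The proof of Theorem 2 also gives three extensions.

**Approximate planners.** Suppose the planner guarantees only utility $\alpha V(\nu')-\bar\zeta$, with $\alpha\le1$. The same computation bounds $\alpha\,\mathrm{OPT}(\nu)-U(\pi;\nu)$. Learning thus preserves the approximation ratio of any planner.

**Other objectives.** Lemmas 1, 2 and 9 use only that the utility rate takes values in $[0,\bar\zeta]$ and is a nonincreasing function of the numbers of missed changes. Theorem 2 holds for every such objective. Examples are truncated harmonic staleness and requests that need several pages to be fresh at once.

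**Hard bandwidth limits.** Suppose the benchmark must surely make at most $m(w+1)$ refreshes in every window of width $w$. The plan in Lemma 2 inherits this limit, and the speed-up in Lemma 9, with $\beta=1+1/L$, raises it to $m(w+2)$. Let the planner optimize under the latter limit in place of the two constraints on plans, and use phases of length $L+3$. A window meets at most two incomplete phases or exploration rounds, each with an excess of at most $3m$. The learner then surely obeys the limit $m(w+6)$, with the same regret bound.

## 6 Conclusion

Under fixed rate bounds, $\Theta(\log m)$ refreshes per page are necessary and sufficient to crawl a correlated web nearly as well as any policy that knows it. The proof never examines the optimal policy. It uses only that changes can be added and that time can be rescaled.

Three questions remain. The power of $K$ in Theorem 2 is large and far from the lower bound. The computational complexity of planning for a known web is not addressed. Finally, our bound is weak for sources that affect each of their pages only with some probability, since such a source splits into many sets with tiny rates.

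## A Proofs of Lemmas 1, 2 and 3

**Lemma 1.** Use the same seed in the padded run and in the run where $F$ is real. By induction on the refreshes, the two runs receive the same bits and make the same choices. A page with no real or fictitious change since its last refresh is fresh. The last claim follows by superposition of independent Poisson processes. ∎

**Lemma 2.** Let $\pi$ be within budget on $\nu$ and idle after $T$, and put $k=\lceil T/L\rceil$. Choose $j$ uniformly from $\{0,\dots,k-1\}$. Simulate $\pi$ on $[0,jL)$ with privately generated firings. Then continue it for time $L$ on the real web, treating the changes missed by the simulated cache as fictitious changes at time 0.

Poisson increments are stationary and independent, so this run has the law of $\pi$ on $[jL,(j+1)L)$. By Lemma 1, its utility is at least $U(\pi;\nu)/k$ and its cost is at most $mT/k\le mL$.

Stop it after $mL^2$ refreshes to obtain a plan. By Markov's inequality this alters the run with probability at most $1/L$, and so loses at most $\bar\zeta$. Hence $V(\nu)\ge U(\pi;\nu)/k-\bar\zeta$. ∎

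**Lemma 3.** Suppose a policy within budget refreshes page $i$ an expected $\rho_iT$ times, so that $\sum_i\rho_i\le m$. After each refresh, the time to the next change of page $i$ has mean $1/\xi_i$. The page is therefore fresh for an expected time of at most $T\min\{1,\rho_i/\xi_i\}$.

Now refresh page $i$ with period $1/\rho_i$ and a uniform offset, or never if $\rho_i=0$. This policy is steady. At time $t$ the page is fresh with probability
$$\frac{\rho_i}{\xi_i}\big(1-e^{-\xi_i\min\{t,1/\rho_i\}}\big)\ge(1-e^{-\xi_it})\frac{\rho_i}{\xi_i}\big(1-e^{-\xi_i/\rho_i}\big)\ge(1-e^{-\xi_it})\Big(1-\frac1e\Big)\min\Big\{1,\frac{\rho_i}{\xi_i}\Big\}.$$
The integral of $1-e^{-\xi_it}$ over $[0,T]$ is at least $T-K$. The utility of a periodic policy depends on the web only through the page rates, so the best such policy proves the lemma. ∎

## B Proof of Theorem 1

**The webs.** There are $Kg$ sources, indexed by $[K]\times[g]$, each with rate $1/K$. Each has a *sentinel*, a page that belongs to that source alone. There are at most $\sqrt m$ sentinels. Every other page $i$ draws an independent uniform label $\sigma_i\in[g]^K$ and belongs to the sources $(l,\sigma_{i,l})$ for $l\in[K]$. All these webs lie in $\mathcal W_K$ and have the same page rates.

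**An informed policy.** Refresh all pages at time 0. Until $T'=(T-1)/(1+1/g)$, poll the sentinels every $1/g$ time units, and refresh each page for which one of its sentinels reports a change. The expected cost is at most $m+Kg^2T'+mT'\le mT$. At any time before $T'$, each page is fresh with probability at least $1-1/g$. Thus $\mathrm{OPT}\ge(T-1)(1-2/g)$.

**What a learner knows.** Fix a page $i$ that is not a sentinel. Let $t_1\le\dots\le t_{N_i}<T$ be its refresh times, and let $w_j$ be the time from $t_j$ to its next refresh or to $T$. Let $\mathcal H$ consist of the learner's seed, all other labels and all firing times.

Given $\mathcal H$, the learner is a binary decision tree that queries $\sigma_i$. Let $C_j\subseteq[g]^K$ be the set of labels consistent with the first $j$ bits of page $i$. Given $\mathcal H$ and these bits, $w_j$ is determined and $\sigma_i$ is uniform on $C_j$.

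Put $D_j=\log_2(g^K/|C_j|)$. This sequence is nondecreasing. Let $D$ be its final value, or 0 if $N_i=0$. Given $\mathcal H$, the possible complete bit strings form a prefix-free code whose entropy is $\mathbb E[D\mid\mathcal H]$. Entropy is at most expected length, so $\mathbb ED\le\mathbb EN_i$. For every $B>0$,
$$\mathbb P(D>B)\le\mathbb EN_i/B. \tag{1}$$

**Few bits do not predict a change.** Suppose $D_j\le B$. Let $p_l$ be the largest atom of the $l$th coordinate of a uniform element of $C_j$. That coordinate has entropy at most $1+(1-p_l)\log_2g$. Subadditivity of entropy gives
$$\frac1K\sum_lp_l\le\chi:=\frac{1+B/K}{\log_2g}.$$
Two independent uniform elements of $C_j$ therefore agree in an expected fraction at most $\chi$ of their coordinates.

Let $\phi_j(s)$ be the fraction of labels in $C_j$ none of whose sources fires in $(t_j,t_j+s]$. In the filtration generated by the seed, all labels and the past firings, $t_j$ is a stopping time and $C_j$ is known at $t_j$. Condition on this past. Each label is silent for time $s$ with probability $e^{-s}$. If two labels agree in a fraction $o$ of their coordinates, the covariance of these two events is
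$$e^{-2s}(e^{os}-1)\le o\,e^{-s}.$$
Thus $\phi_j(s)$ has conditional mean $e^{-s}$ and variance at most $\chi e^{-s}$. It follows that
$$\mathbb E\Big[\int_0^\infty|\phi_j(s)-e^{-s}|\,ds\ \Big|\ \text{past}\Big]\le2\sqrt\chi . \tag{2}$$

**Summing up.** Given $\mathcal H$ and the first $j$ bits, the expected fresh time following the $j$th refresh is $\int_0^{w_j}\phi_j(s)\,ds$. Apply (2) to the refreshes with $D_j\le B$. The other refreshes contribute at most $T\,\mathbf 1\{D>B\}$ in total. Using (1), $\sum_jw_j\le T$ and the tangent bound $1-e^{-w}\le1-2/e+w/e$, the expected fresh time of page $i$ is at most
$$\frac Te+\Big(1-\frac2e+2\sqrt\chi+\frac TB\Big)\mathbb EN_i .$$
Sum over the pages, using $\sum_i\mathbb EN_i\le mT$ and counting the sentinels as always fresh. On average over the labels,
$$U/T\le1-1/e+2\sqrt\chi+T/B+m^{-1/2}.$$
Set $y=T/(K\log_2g)$ and $B=Ty^{-1/3}$. Then $T/B=y^{1/3}$ and $\chi=y^{2/3}+1/\log_2g$. Some choice of labels is no better for the learner than the average, which proves the theorem. ∎

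## C Proof of Lemma 4

Put $\ell=\log T$, $a=2\ell$ and $\Delta=T^{-1/3}\ell^{-2}$. In web $k\in\{1,2\}$ the pages are independent. Page $k$ is slow, with rate $a$, and the other page has rate $a(1+\Delta)$. Refreshing the slow page every $1/2$ time units gives $2a\,\mathrm{OPT}\ge2T-2$. So it suffices to show that $Q=2T-2aU$ exceeds $\Delta T/100$ on one of the two webs. Suppose it does not.

For each refresh, let $x$ be the rate of the page times the time until its next refresh or $T$. By independence of the pages, the refresh contributes expected fresh time $\mathbb E(1-e^{-x})$ divided by the rate. Let $N_s$ count the refreshes of the slow page. Since the budget is $2T$,
$$Q\ge\frac\Delta2\,(2T-\mathbb EN_s)+\frac12\,\mathbb E\sum e^{-x}.$$
Hence $\mathbb EN_s\ge2T-T/50$ and $\mathbb E\sum e^{-x}\le\Delta T/50$.

When $N_s>aT$, Jensen's inequality gives $\sum e^{-x}\ge N_s/e$. The number of refreshes of page 1, truncated at $aT$, therefore has mean at least $1.9T$ in web 1 and at most $T/50$ in web 2. The two laws of the transcript are at total variation distance at least $1/a$. By Pinsker's inequality, their relative entropy is at least $1/(2\ell^2)$.

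On the other hand, a bit with parameter $x$ in web 1 has a parameter $x'$ in web 2 with $|x-x'|\le\Delta x$. It contributes relative entropy at most
$$\frac{(e^{-x}-e^{-x'})^2}{e^{-x'}(1-e^{-x'})}\le\Delta^2(x^2+2x)e^{-(1-\Delta)x}=O\big(\Delta^2(\ell^2e^{-x}+1/T)\big),$$
where the last step separates $x\le4\ell$ from $x>4\ell$. By the chain rule, the total is $O(\Delta^3T\ell^2+\Delta^2)=O(\ell^{-4})$. This is a contradiction for large $T$. ∎

## D Proof of Lemma 5

We extend partial descriptions of the sources one page at a time, using small identifying sets as in population recovery (Wigderson and Yehudayoff 2012).

A *query* consists of sets $\emptyset\ne A\subseteq D$ with $|D|\le d+1$. It asks whether some source has $S\cap D=A$. The sources meeting $D$ have total rate at most $2K^3$. If the answer is yes, then
$$\mathbb P(X\cap D=A)\ge(h/K)e^{-2K^3h}\ge h/(2K).$$
If the answer is no, the event requires at least two firings, so its probability is at most $(2K^3h)^2/2=h/(16K)$.

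Take $\lceil16KJ/h\rceil$ snapshots and compare the empirical frequency with $h/(4K)$. By Chernoff's bounds, a fixed query is answered wrongly with probability at most $e^{-J}$.

Fix a page $i$ and order the pages with $i$ first. Let $\mathcal T_j$ be the family of intersections of the sources containing $i$ with the first $j$ pages. Then $\mathcal T_1=\{\{i\}\}$ and $|\mathcal T_j|\le d$.

For $Q\in\mathcal T_j$, let $D$ contain $i$ and, for every other member of $\mathcal T_j$, one page on which that member differs from $Q$. Then $|D|\le d$. A source agrees with $Q$ on $D$ exactly when it agrees with $Q$ on the first $j$ pages. After adding page $j+1$ to $D$, two queries decide which extensions of $Q$ belong to $\mathcal T_{j+1}$. Finally, $\mathcal T_m$ lists the sources containing $i$.

With correct answers, this procedure asks a deterministic sequence of at most $2dm^2$ queries. A union bound over that sequence proves the lemma. If a page is ever assigned more than $d$ sets, the procedure reports failure. ∎

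## E Proof of Lemma 6

### E.1 Independent Streams

Fix a source $S$ and a page $i\in S$. Let $A_S$ contain $i$ and, for each source $S'$ with $i\in S'\subsetneq S$, one page of $S\setminus S'$. Let $\mathcal I_S$ be the family of sources that are contained in $S$ and meet $A_S$. Then $|A_S|\le d$ and $|\mathcal I_S|\le d^2$. Moreover, $S$ is the only member of $\mathcal I_S$ that contains $A_S$.

For each source $S'\not\subseteq S$ that meets $A_S$, put one page of $S'\setminus S$ into a set $B_S$. Let $\mathcal O_S$ be the family of sources meeting $B_S$. Then $|B_S|\le d^2$, $|\mathcal O_S|\le d^3$ and $\mathcal O_S\cap\mathcal I_S=\emptyset$.

Call a snapshot *clean for $S$* if $X\cap B_S=\emptyset$. This means that no source in $\mathcal O_S$ fired, which has probability at least $e^{-hK^5}\ge1/2$. In a clean snapshot, $X\cap A_S$ is determined by the firings in $\mathcal I_S$.

Draw an arc from $S$ to $S'\ne S$ if $(\mathcal I_S\cup\mathcal O_S)\cap\mathcal I_{S'}\ne\emptyset$. A source is contained in at most $d$ sources, so it lies in at most $d$ of the families $\mathcal I_{S'}$. Every out-degree is therefore at most $2d^4$. In-degrees may be large, but every subgraph of the underlying undirected graph has a vertex of degree at most $4d^4$. We can thus properly colour the graph greedily with $4d^4+1$ colours.

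Give each colour its own batch of snapshots, and imagine for now that the batches are infinite. The *stream* of $S$ is the sequence of sets $X\cap A_S$ in the snapshots of its batch that are clean for $S$.

Within a colour class, the families $\mathcal I_S$ are pairwise disjoint, and they are disjoint from every $\mathcal O_{S'}$ of the class. Condition on the firings of all sources outside these families $\mathcal I_S$. This fixes which snapshots are clean for each source of the class. The streams then depend on disjoint sets of independent variables, and their laws do not depend on the conditioning.

Hence all streams are mutually independent. The stream of $S$ consists of i.i.d. copies of $Y$, the union of the sets $S'\cap A_S$ over those $S'\in\mathcal I_S$ that fire within time $h$.

### E.2 A Bounded Unbiased Estimator

We use a decompounding series like that of Buchmann and Grübel (2003), with unions in place of sums. Write $A=A_S$. For $C\subseteq A$, let
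$$\lambda_C=h\sum_{S'\in\mathcal I_S:\ S'\cap A\subseteq C}\nu_{S'} .$$
Put $q=\mathbb P(Y\ne\emptyset)=1-e^{-\lambda_A}$ and $\omega=q/(1-q)$. Since $h/K\le\lambda_A\le hK^3$, we have $h/(2K)\le q\le1/4$ and $\omega\le1/3$.

Let $f_C=\mathbb P(Y\subseteq C\mid Y\ne\emptyset)$. From $\mathbb P(Y\subseteq C)=e^{\lambda_C-\lambda_A}$ we obtain $\lambda_C=\log(1+\omega f_C)$. Möbius inversion gives
$$h\nu_S=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\lambda_C=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\,\omega^j\sum_{C\subseteq A}(-1)^{|A\setminus C|}f_C^{\,j}. \tag{3}$$
The inner sum is the probability that $j$ independent nonempty copies of $Y$ have union $A$.

We next make a coin with heads probability exactly $\omega$. A fast such coin exists by Nacu and Peres (2005), and here is an explicit one. (A related rule based on counts appears in arXiv:2612.35381, Appendix Q.) Start a walk at 3. Read the stream, stepping by $+2$ on a nonempty set and by $-1$ on an empty set, until the walk reaches 0. If it made $r$ upward steps, declare heads with probability $r/(r+2)$.

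To verify this, recall the hitting time theorem (see van der Hofstad and Keane 2008). For a walk with i.i.d. integer steps at least $-1$, started at $k\ge1$, the probability of first reaching 0 at time $t$ is $k/t$ times the probability of being at 0 at time $t$. Our walk, started at $k$, therefore makes exactly $r$ upward steps with probability
$$b_k(r)=\frac{k}{3r+k}\binom{3r+k}{r}q^r(1-q)^{2r+k}.$$
These probabilities sum to 1 because the drift is at most $-1/4$. Also,
$$\frac{b_4(r)}{b_3(r)}=(1-q)\Big(1+\frac r{r+2}\Big).$$
Multiplying by $b_3(r)$ and summing over $r$ shows that the heads probability is $1/(1-q)-1=\omega$.

Toss this coin until the first tail, and let $G$ be the number of heads, so that $\mathbb P(G\ge j)=\omega^j$. Then read on until $G$ further nonempty sets $Y_1,\dots,Y_G$ have appeared. Output
$$W=\frac1h\sum_{j=1}^G\frac{(-1)^{j+1}}{j}\,\mathbf 1\{Y_1\cup\dots\cup Y_j=A\}.$$
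By (3), $\mathbb EW=\nu_S$. The indicators are nondecreasing in $j$, so the sum is a block of consecutive terms of the alternating harmonic series. Hence $|W|\le1/h$. Repeating the procedure on the unread parts of the streams gives the independent array in the lemma.

### E.3 The Number of Snapshots

Say that a variable $R\ge0$ has *scale* $s$ if $\mathbb Ee^{R/s}\le2$. If $M$ has scale $s\ge1$ and the i.i.d. variables $R_l$ have scale $s'$, then for every integer $k\ge1$,
$$\mathbb P\Big(\sum_{l\le M}R_l>2ks'\Big)\le2e^{-k/s}+(2/e^2)^k .$$
The random sum therefore has scale $O(ss')$, whether or not $M$ is independent of the summands.

The length of one walk has scale $O(1)$ by Hoeffding's inequality, and $G+1$ has scale $O(1)$. The wait for a nonempty set has scale $O(1/q)$. So the number of stream elements used for one $W$ has an integer scale $s=O(K/h)=O(K^8)$.

It follows that $n$ copies use at most $2sn$ elements, except with probability $(2/e^2)^n\le e^{-n}$. A batch of $8sn$ snapshots contains $2sn$ that are clean for $S$, except with probability $e^{-n}$. We use batches of this size and report failure if one runs out. There are $O(K^8)$ batches and at most $dm$ sources, which proves the lemma. ∎

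## F Proof of Lemma 7

Let $n=\lceil256JB^2/\theta_0^2\rceil$, draw $M\sim\mathrm{Poisson}(n)$, and put $p_l=Z_l/n$. Define the coefficients $c_j$ by
$$\Phi(z)=\prod_{l=1}^M\big(1+p_l(z-1)\big)=\sum_{j\ge0}c_jz^j .$$
They sum to 1 but may be negative. Output $j$ with probability proportional to $\max\{c_j,0\}$. If $M>2n$, output 0 instead, without reading any samples.

**Means and tails.** For bounded $f$, we have $\mathbb E\prod_{l\le M}f(Z_l)=\exp\big(n(\mathbb Ef(Z_1)-1)\big)$. Thus $\mathbb E\Phi(z)=e^{\theta(z-1)}$, and $\mathbb Ec_j$ is the $\mathrm{Poisson}(\theta)$ probability of $j$. For $|z|=2$, the same formula gives
$$\mathbb E|\Phi(z)|^2=\exp\big(2\theta\,\mathrm{Re}(z-1)+|z-1|^2\,\mathbb EZ_1^2/n\big)\le e^3 .$$
By Parseval's identity,
$$\big(\mathbb Ec_j^2\big)^{1/2}\le5\cdot2^{-j}. \tag{4}$$

**A likely event.** Let $E$ be the event that $M\le2n$ and $\sum_{l\le M}p_l\ge\theta_0/2$. We have $\mathbb P(M>2n)\le e^{-n/3}$. For $v=n\theta_0/(4B^2)$,
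$$\mathbb E\,e^{-v\sum_l p_l}\le\exp(-v\theta_0+v^2B^2/n),$$
so the second condition fails with probability at most $e^{-n\theta_0^2/(16B^2)}$. Hence $\mathbb P(E^c)\le2e^{-16J}$.

**Positivity.** We show that $c_0,\dots,c_J>0$ on $E$. Put $x_l=p_l/(1-p_l)$. Since $|p_l|\le B/n\le1/2$, we have $x_l\ge p_l$ and $|x_l|\le b:=2B/n$. Also,
$$c_j=e_j\prod_{l\le M}(1-p_l),$$
where $e_j$ is the $j$th elementary symmetric polynomial of the $x_l$. On $E$, the power sums $s_t=\sum_lx_l^t$ satisfy $s_1\ge\theta_0/2$ and $|s_t|\le2nb^t$.

Let $r=\theta_0/(4J)$. The choice of $n$ gives $b/r\le1/2$ and $4nb^2/r\le\theta_0/4$. We prove $e_j\ge re_{j-1}$ for $1\le j\le J$ by induction, starting from $e_0=1$. The induction hypothesis gives $0<e_{j-t}\le r^{1-t}e_{j-1}$ for $1\le t\le j$. By Newton's identity,
$$je_j=\sum_{t=1}^j(-1)^{t-1}e_{j-t}s_t\ \ge\ e_{j-1}\Big(\frac{\theta_0}2-2n\sum_{t\ge2}b^tr^{1-t}\Big)\ \ge\ e_{j-1}\Big(\frac{\theta_0}2-\frac{4nb^2}r\Big)\ \ge\ \frac{\theta_0}{4}\,e_{j-1}.$$
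This completes the induction.

**The error.** Let $\eta=\sum_j\max\{-c_j,0\}$. The normalized positive part of $(c_j)$ is at $\ell_1$ distance $2\eta$ from $(c_j)$. The total variation error is therefore at most $\mathbb E\eta+\mathbb P(M>2n)$. By positivity, (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\eta\le\sum_{j>J}\mathbb E|c_j|+\sum_{j\le J}\mathbb E\big[|c_j|\mathbf 1_{E^c}\big]\le5\cdot2^{-J}+15e^{-8J}.$$
Adding $e^{-n/3}$ gives a total of at most $6\cdot2^{-J}$. ∎

## G Proof of Lemma 8

Let $J=\lceil\log_2(12dm^2L^2)\rceil$ and $a=1/(4KL)$. Recover the sources by Lemma 5, and apply Lemma 6 to new snapshots. For each source $S$, proceed as follows, with independent auxiliary randomness.

1. Average the first $\lceil2J/(ha)^2\rceil$ values $W_{S,l}$ and add $2a$. Call the result $\hat\nu_S$.
2. Apply Lemma 7 to the variables $Z_l=L(\hat\nu_S-W_{S,l})$ formed from the remaining values, with $\theta_0=1/(4K)$ and $B=2L/h$.
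3. Put the resulting number of firings of $S$ into $F$, at independent uniform times in $[0,L]$.

All other sets get rate 0. If a procedure fails or an estimate falls outside $[0,K+1]$, return zero rates and an empty list. The steps need $n=O(K^{16}L^2J)$ values per source, and hence $O(K^{32}L^2J)$ snapshots.

Consider the ideal experiment that uses the true family $\mathcal S$ and the independent array of Lemma 6. It agrees with the actual one except with probability $2dm^2e^{-J}+2dme^{-n}$. In the ideal experiment, Hoeffding's inequality shows that, except with probability $2dme^{-J}$,
$$a\le\hat\nu_S-\nu_S\le3a\le\nu_S/L\qquad\text{for all }S\in\mathcal S. \tag{5}$$

Condition on a value of $\hat\nu$ satisfying (5). For each $S$, the variables $Z_l$ are i.i.d., are bounded by $B$, and have mean $L(\hat\nu_S-\nu_S)\in[\theta_0,1]$. They are independent across sources. By Lemma 7, we can couple $F$ with a Poisson list $F^\circ$ with rates $\hat\nu-\nu$, so that the two differ with probability at most $6dm\,2^{-J}$. Set $\nu^\circ=\hat\nu$ in this case. When (5) fails, set $\nu^\circ=\nu$ and let $F^\circ$ be empty.

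The pair $(\nu^\circ,F^\circ)$ has both required properties. It differs from the actual output with probability at most $12dm^2\,2^{-J}\le L^{-2}$. ∎
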